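# On the hardness of minimizing nondeterministic filters: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filter minimization asks how little memory a robot needs in order to keep giving acceptable answers. Zhang and Shell proved that, when the input and output filters may be nondeterministic, the problem is PSPACE-hard and its decision version is PSPACE-complete. We give a short proof starting from the definition of PSPACE. Three edge rules and a trap make the set of states reached in a filter follow a Turing machine step by step, so no hardness theorem about automata is needed. The same construction proves their second hardness theorem, for deterministic minimizers of nondeterministic inputs. Both lower bounds hold with two colors, a fixed alphabet, and a budget of one state.

## I. Introduction

A combinatorial filter is a finite transition system that turns a robot's sensor readings into outputs, usually drawn as colors. Tovar et al. [1] showed that very small filters can sometimes solve tracking tasks, which led to the question of finding smallest filters automatically. For deterministic filters, the associated decision problem is NP-complete [2].

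Zhang and Shell [3] extended the question to nondeterministic filters. Their main result is that the decision problem becomes PSPACE-complete, and hence that minimization is PSPACE-hard [3, Lemma 9, Theorem 10]. They also showed that hardness persists if the input is nondeterministic and the minimizer must be deterministic [3, Theorems 11, 12]. Their arguments use a graph product, two reductions, and three imported PSPACE-completeness theorems. Their sequel [4], which treats deterministic inputs, reuses the upper bound and imports a further universality theorem [5].

This paper proves the results of [3] just stated, in full, with one reachability search and one construction. We first explain the construction informally, then give the proofs, and finally compare them with the route through automata theory. The ingredients have antecedents, notably the one-state test of [3] and the simulations used for automata intersection [6]–[8]. Section VI identifies what is borrowed from each.

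## II. The value of treating reached states as memory

Trace a string through a nondeterministic filter by keeping a token on every state reached so far. The tokens can store a Turing machine configuration. One token marks the control state. Each tape cell has one more, recording the cell's symbol and its offset from the head.

For example, take a three-cell tape holding $abc$, with the head on $a$ and the machine in state $q$. Suppose the machine now writes $e$, moves right, and enters state $r$. With offsets taken modulo 3, the tokens change as follows.

| | control | cell 0 | cell 1 | cell 2 |
|---|---|---|---|---|
| before | $q$ | $(0,a)$ | $(1,b)$ | $(2,c)$ |
| after | $r$ | $(2,e)$ | $(0,b)$ | $(1,c)$ |

Each token can make its move alone, provided it is told the pair $(q,a)$. We therefore use these pairs as observations. An observation that names the wrong control state is caught by the control token, and one that names the wrong symbol is caught by the token at offset 0. The token that catches the error moves to a trap and stays there.

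We will choose colors so that some token is always on a green state, unless the machine has been followed faithfully to rejection. A filter that always answers "green" is then acceptable exactly when the machine accepts.

## III. Combinatorial filters and their minimization

We use the model of [3].

**Definition 1** (filter). A *filter* $\mathscr F=(V,V_0,Y,\tau,C,c)$ consists of finite sets of states $V$, observations $Y$ and colors $C$, a nonempty set $V_0\subseteq V$ of initial states, edge labels $\tau:V\times V\to 2^Y$, and outputs $c:V\to 2^C\setminus\{\varnothing\}$. It is *deterministic* if $|V_0|=1$ and every state has at most one successor under each observation.

For $S\subseteq V$ and an observation $y$, put
$$S\cdot y=\{w : y\in\tau(v,w)\text{ for some }v\in S\},\qquad c(S)=\bigcup_{v\in S}c(v).$$
The set *reached* by a string is given by $\mathcal V_{\mathscr F}(\epsilon)=V_0$ and $\mathcal V_{\mathscr F}(sy)=\mathcal V_{\mathscr F}(s)\cdot y$. The *output* of $s$ is $\mathcal C(\mathscr F,s)=c(\mathcal V_{\mathscr F}(s))$. It is empty exactly when $s$ reaches no state, in which case $s$ *crashes*.

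**Definition 2** (output simulation). A filter $\mathscr F'$ *output simulates* $\mathscr F$ if every string $s$ that does not crash on $\mathscr F$ satisfies
$$\varnothing\ne\mathcal C(\mathscr F',s)\subseteq\mathcal C(\mathscr F,s).$$

The nonemptiness is the language inclusion condition of [3], and the containment is its output consistency condition. We call $\mathscr F'$ a *simulator* of $\mathscr F$.

> **Problem: Filter Minimization (PFM)**
> *Input:* A filter $\mathscr F$.
> *Output:* A simulator of $\mathscr F$ with as few states as possible.

In the variant PFDM, the input is still arbitrary, but we minimize over deterministic simulators.

## IV. Background and preliminaries

A language $L$ is in PSPACE if some deterministic one-tape Turing machine $M$ decides it in polynomial space. Write $Q$ for the control states of $M$, $\Gamma$ for its tape alphabet, and
$$\delta:(Q\setminus\{q_{\rm acc},q_{\rm rej}\})\times\Gamma\to Q\times\Gamma\times\{-1,+1\}$$
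for its instructions. On input $x$, the head stays within cells $0,\dots,n-1$, where $n=p(|x|)>|x|$ for a fixed polynomial $p$. The machine halts in $q_{\rm acc}$ if $x\in L$, and in $q_{\rm rej}$ otherwise. A *configuration* $K=(q,h,w)$ lists the control state, the head position, and the tape contents $w_0\cdots w_{n-1}$.

Our only tool is Savitch's recursion, whose proof we include.

**Lemma 3** (Savitch [9]). *Suppose the vertices of a directed graph are the $N$-bit strings, and adjacency can be tested in space $B$. Then reachability can be tested in space $O(N^2+B)$.*

*Proof.* Let $R_j(u,v)$ say that a walk of length at most $2^j$ leads from $u$ to $v$. Then $R_0$ is equality or adjacency, and $R_N$ is reachability. To evaluate $R_j(u,v)$, try every vertex $z$ and evaluate $R_{j-1}(u,z)$ and $R_{j-1}(z,v)$, reusing space. The recursion has depth $N$ and stores $O(N)$ bits per level. ∎

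## V. Complexity of filter minimization

> **Decision Problem: PFM-DEC**
> *Input:* A filter $\mathscr F$ and a positive integer $k$.
> *Output:* Whether $\mathscr F$ has a simulator with at most $k$ states.

PFDM-DEC asks the same about deterministic simulators. Unless we say otherwise, $k$ may be written in either binary or unary.

### A. The hardness of PFM and PFDM

We begin with the upper bound.

**Lemma 4.** *PFM-DEC is in PSPACE.*

*Proof.* If $k\ge|V|$, answer yes, since $\mathscr F$ simulates itself. Otherwise enumerate the filters $\mathscr F'$ with at most $k$ states, observations $Y$, and colors $C$. Each has a description of polynomial size. These candidates suffice: in any simulator, labels outside $Y$ can be deleted, and a state with a color outside $C$ can be recolored, since only strings that crash on $\mathscr F$ reach it.

For each candidate, consider the graph on pairs $(S,S')$ with $S\subseteq V$ and $S'\subseteq V'$, having edges $(S,S')\to(S\cdot y,\,S'\cdot y)$ for $y\in Y$. The pairs reachable from $(V_0,V_0')$ are exactly those of the form $(\mathcal V_{\mathscr F}(s),\mathcal V_{\mathscr F'}(s))$. So $\mathscr F'$ is a simulator if and only if every reachable pair with $S\neq\varnothing$ satisfies $\varnothing\ne c'(S')\subseteq c(S)$. A pair occupies at most $2|V|$ bits, so we can check the pairs one at a time using Lemma 3. ∎

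For the lower bound, fix $L\in{\rm PSPACE}$ and its machine $M$. Given an input $x$, let $K_0,\dots,K_T$ be the run of $M$ on $x$. Represent a configuration $K=(q,h,w)$ by the set
$$[K]=\{q\}\cup\{(j-h,\,w_j):0\le j<n\}.$$
Here and below, offsets are taken in $\mathbb Z_n$.

**Construction 5.** The filter $\mathscr F_x$ has states $Q\cup(\mathbb Z_n\times\Gamma)\cup\{\top\}$, initial states $[K_0]$, and observations $Q\times\Gamma$. For each instruction $\delta(q,a)=(q',b,d)$, put the label $(q,a)$ on the edges

1. $q\to q'$;
2. $(0,a)\to(-d,b)$;
3. $(i,e)\to(i-d,e)$, for all $i\ne0$ and $e\in\Gamma$.

Whenever these rules give a state no successor under an observation, make the trap $\top$ its successor. Color $q_{\rm rej}$ and the states in $\mathbb Z_n\times\Gamma$ red, and all other states green.

Every state has exactly one successor under each observation. In particular, no string crashes, and $\top$ leads only to itself.

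**Lemma 6.** *Each $[K_t]$ is the set reached by some string in $\mathscr F_x$. Every other reached set contains $\top$.*

*Proof.* Let $K_t=(q,h,w)$, and let $y$ be an observation.

Suppose $t<T$ and $y=(q,w_h)$, with $\delta(y)=(q',b,d)$. Rule 1 sends $q$ to $q'$. Rule 2 sends $(0,w_h)$ to $(h-(h+d),b)$. For $j\ne h$, the offset $j-h$ is nonzero modulo $n$, so rule 3 sends $(j-h,w_j)$ to $(j-(h+d),w_j)$. Thus $[K_t]\cdot y=[K_{t+1}]$.

In every other case $\top\in[K_t]\cdot y$. Indeed, if $q$ is halting or $y$ names another control state, then $q$ goes to $\top$. If $y$ names a symbol other than $w_h$, then $(0,w_h)$ goes to $\top$.

The empty string reaches $[K_0]$, and $\top$ is never left, so both claims follow by induction. ∎

**Lemma 7.** *If $x\in L$, then $\mathscr F_x$ has a deterministic simulator with one state. If $x\notin L$, then every simulator of $\mathscr F_x$ has at least two states.*

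*Proof.* If $x\in L$, the run avoids $q_{\rm rej}$, so each $[K_t]$ contains a green control state. The trap is also green. By Lemma 6, every output contains green. Hence a single green initial state, looping on all observations, is a simulator.

If $x\notin L$, some string reaches $[K_T]$, whose states are all red. For any $a\in\Gamma$, the one-letter string $(q_{\rm acc},a)$ has no instruction, so it reaches only the green trap. A simulator therefore needs a state colored only red and a state colored only green. ∎

We can now state the main theorem of [3], together with its companion for deterministic minimizers.

**Theorem 8.** *PFM-DEC is PSPACE-complete, and PFM, PFDM-DEC and PFDM are PSPACE-hard. Hardness holds for input filters with a fixed alphabet, two colors, and one color per state, and for the decision problems it holds with $k=1$.*

*Proof.* The filter $\mathscr F_x$ has $|Q|+n|\Gamma|+1$ states, and is built from $\delta$, $n$ and $K_0$ in polynomial time. (If inputs must have no unreachable states, as in [3], delete those states. No reached set changes.) By Lemma 7, the map $x\mapsto(\mathscr F_x,1)$ reduces $L$ to both decision problems. A minimizer of either kind also decides whether $x\in L$, according to whether it has just one state. Since $L\in{\rm PSPACE}$ was arbitrary, all four problems are PSPACE-hard, and Lemma 4 gives completeness of PFM-DEC.

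The alphabet $Q\times\Gamma$ depends only on $M$. To fix it, take $L$ to be one PSPACE-complete language, such as PFM-DEC itself. ∎

### B. What about the size of deterministic minimizers?

The proof of Theorem 8 is complete, and this subsection records two side observations. First, *PFDM-DEC is PSPACE-complete when $k$ is written in unary*. To see this, omit the shortcut for $k\ge|V|$ in Lemma 4 and enumerate only deterministic candidates.

For binary $k$ that argument fails, because deterministic minimizers can be superpolynomially large. Zhang and Shell prove this using cycles of prime length and the prime number theorem [3, Lemma 14]. The textbook automaton for "the $m$-th bit from the end" gives an exponential gap more quickly.

**Lemma 9.** *For each $m\ge1$, some filter with $2m+3$ states has no deterministic simulator with fewer than $2^m$ states.*

*Proof.* Take one initial state $u$, looping on $0$ and $1$. For each bit $b$, attach a path
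$$u\xrightarrow{\,b\,}v_{b,1}\xrightarrow{0,1}\cdots\xrightarrow{0,1}v_{b,m}\xrightarrow{\,z\,}\ell_b .$$
Color $\ell_0$ red and all other states green. If a binary string $s$ has $b$ as its $m$-th bit from the end, then $sz$ reaches exactly $\{\ell_b\}$. So if $s,s'\in\{0,1\}^m$ differ in position $j\in\{1,\dots,m\}$, then $s0^{j-1}z$ and $s'0^{j-1}z$ have nonempty, disjoint outputs. A deterministic simulator must therefore send $s$ and $s'$ to different states. ∎

## VI. A comparison between the direct proof and the route through automata

The table shows what each argument relies on.

| Claim | Proof in [3] | Proof here |
|---|---|---|
| PFM-DEC is in PSPACE | A tensor product with placeholder vertices, separate automata for language inclusion and output consistency, and NFA equivalence [10] | One search over pairs of sets |
| PFM-DEC is PSPACE-hard | A reduction from NFA universality [11] | Construction 5 |
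| PFDM-DEC is PSPACE-hard | A second reduction, from DFA union universality [12] | The same construction |

The first reduction in [3] is short, but it leaves the simulation of a machine to the imported theorem. The classical proof of that theorem [11], [13, §10.6] writes a computation as a sequence of complete configurations. It then describes all strings that fail to be an accepting computation, treating faulty beginnings, steps and endings separately. In Construction 5, configurations are never written into the string. The initial states supply the beginning, one observation makes one step, and the colors detect the ending. The whole simulation is verified by the two cases of Lemma 6.

Several ideas here are borrowed. Testing for a one-state simulator by forcing two incompatible colors is due to Zhang and Shell [3]. Having many small automata check a computation together goes back to Kozen [6]. Later work on automata intersection lets the string list the machine's moves while separate automata watch parts of the tape and enter dead states on errors; see Karakostas, Lipton and Viglas [7] and Wehar [8]. These are the closest antecedents of Construction 5. Measuring positions from the head is the familiar device of moving the tape instead of the head, and here it removes all tracking of the head position. Lemma 4 adapts the usual subset search for NFA inclusion. Our contribution is to combine these ideas into a short, complete proof for filters.

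**Remark 10.** Our alphabet is fixed, but we have not tried to make it small. Two letters suffice if one imports the PSPACE-hardness of deciding whether an NFA over $\{0,1\}$ accepts every string [14, p. 265]. Color the NFA's accepting states green and its other states red, and add a red state looping on both letters. Add a green state as the sole initial state, with edges on both letters to the red loop and to the NFA's former initial states. No string crashes, $\epsilon$ outputs only green, and for a letter $y$ the output of $ys$ contains green exactly when the NFA accepts $s$. So one state suffices exactly when the NFA is universal. Theorem 8 does not use this remark.

## VII. Conclusion

The states reached in a nondeterministic filter can hold the configuration of a polynomial-space machine. As a result, it is already PSPACE-hard to decide whether such a filter can be replaced by a constant answer. This gives both PSPACE-hardness theorems of [3] at once, and a single reachability search gives the matching upper bound for PFM-DEC. We do not settle whether PFDM-DEC lies in PSPACE when $k$ is written in binary.

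## References

[1] B. Tovar, F. Cohen, L. Bobadilla, J. Czarnowski, and S. M. LaValle, "Combinatorial filters: Sensor beams, obstacles, and possible paths," *ACM Trans. Sensor Networks* 10(3), 2014.

[2] J. M. O'Kane and D. A. Shell, "Concise planning and filtering: Hardness and algorithms," *IEEE Trans. Automation Science and Engineering* 14(4), 1666–1681, 2017.

[3] Y. Zhang and D. A. Shell, "On nondeterminism in combinatorial filters," arXiv:2107.07111, 2021.

[4] Y. Zhang and D. A. Shell, "Nondeterminism subject to output commitment in combinatorial filters," arXiv:2204.00184, 2022.

[5] J.-Y. Kao, N. Rampersad, and J. Shallit, "On NFAs where all states are final, initial, or both," arXiv:0808.2417, 2008.

[6] D. Kozen, "Lower bounds for natural proof systems," *Proc. FOCS*, 254–266, 1977.

[7] G. Karakostas, R. J. Lipton, and A. Viglas, "On the complexity of intersecting finite state automata and NL versus NP," *Theoretical Computer Science* 302, 257–274, 2003.

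[8] M. Wehar, "Unconditional time and space complexity lower bounds for intersection non-emptiness," arXiv:2512.00297, 2025.

[9] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *J. Computer and System Sciences* 4(2), 177–192, 1970.

[10] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," *Proc. STOC*, 1–9, 1973.

[11] A. R. Meyer and L. J. Stockmeyer, "The equivalence problem for regular expressions with squaring requires exponential space," *Proc. Symposium on Switching and Automata Theory*, 125–129, 1972.

[12] N. Rampersad, J. Shallit, and Z. Xu, "The computational complexity of universality problems for prefixes, suffixes, factors, and subwords of regular languages," *Fundamenta Informaticae* 116, 223–236, 2012.

[13] A. V. Aho, J. E. Hopcroft, and J. D. Ullman, *The Design and Analysis of Computer Algorithms*. Addison-Wesley, 1974.

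[14] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
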